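# HIGH-DIMENSIONAL CLASSIFICATION WITH ARBITRARY SIGNAL STRUCTURE AND FINITE-VARIANCE NOISE

Claude

*Autonomous unpublished manuscript*

Noise accumulation can defeat a high-dimensional classifier, and the remedy is prior knowledge about the difference of the class means. The value of such knowledge has been determined model by model, mostly for Gaussian noise. We treat an arbitrary set $T$ of mean differences. The noise is the sum of a Gaussian vector, whose unknown covariance is common to the two classes, and a vector with independent blocks of unknown distribution. Only the blocks and a bound on the covariance eigenvalues are known. We construct a classifier whose error is bounded by a negative power of one index: the smallest moment, of order proportional to the sample size, of the overlap between two independent draws from $T$. If every block has bounded size or bounded signal, no classifier does better, up to constant factors in the sample size and the error exponent. If every block has bounded signal, white Gaussian noise is least favorable in the same sense, whatever $T$ may be. With a single block, the upper bound covers all distributions with bounded covariance. It then gives, up to constants, the critical noise level of every mean difference whose entries have unknown order and signs. For general $T$ and a single block, we show that no such converse holds. The classifier is explicit but not computationally efficient.

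**1. Introduction.** In tumor classification, imaging and many other applications, thousands of features are measured on a few dozen subjects. The investigator usually knows something about how the classes differ. The useful genes may be few or may lie along a pathway, and the difference of two mean images may have low rank. Much less is known about the noise, which is often correlated and heavy tailed. One would like to know how many observations are needed, given what is known about the signal and what is not known about the noise.

Bickel and Levina (2004) showed that ignoring correlations can be far better than estimating them. Fan and Fan (2008) then identified a second obstacle: small errors in the estimated means accumulate over the features and can reduce the independence rule to a coin toss. Their features annealed independence rule (FAIR) counters this by keeping the features with the largest $t$-statistics. Their error bounds concern particular rules and Gaussian noise, and their remedy is designed for sparsity. This leaves open how much noise accumulation is unavoidable for a given kind of signal, and whether the answer depends on normality.

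We answer both questions, up to constants, for every set $T$ of mean differences and a nonparametric class of noise distributions. The class contains Gaussian noise with unknown correlations, independent features with only two moments, and sums of the two. Draw $\alpha$ and $\beta$ independently from a prior on $T$, form
$$\prod_{j=1}^p\Big(1+\frac{\alpha_j\beta_j}{330\,b}\Big),$$
where $b$ bounds the eigenvalues of the noise covariances, and let $K_k$ be the smallest $L^k$ norm of this product over all priors. Apart from rounding, the minimax error $W_n$ with $n$ observations per class satisfies
$$\tfrac14K_{Cn}^{-C}\le W_n\le K_{n/4}^{-1/2}$$
for a universal constant $C$. There is no condition on $T$, on the dimension or on the signal strength. When no single feature is strong, the lower bound is already produced by white Gaussian noise. Heavy tails and unknown Gaussian correlations then cost only constant factors.

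The upper bound extends to blocks of arbitrarily dependent features. With one block it applies to any two distributions with bounded covariance. In that generality it is sharp, up to constants, in the setting of feature selection, where the order and signs of the effects are unknown. We also show that it cannot be sharp for every $T$.

Optimality in high-dimensional classification has been studied mainly for specific signal sets. Donoho and Jin (2009) and Ingster, Pouet and Tsybakov (2009) found sharp boundaries for sparse signals of equal size. The latter paper also treats independent non-Gaussian noise, using Cramér's condition in the highly sparse case. Hall and Pham (2010) proved optimality properties of centroid rules, Fan, Jin and Yao (2013) allowed sparse precision matrices, and Cai and Zhang (2019) obtained minimax rates for sparse discriminant directions. Gerber and Polyanskiy (2024) and Jia and Polyanskiy (2025) studied the classification of a batch of observations, with results for ellipsoids and $\ell_p$-bodies in white Gaussian noise. Some of these results have exact constants, which ours do not.

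General theories are better developed for estimation. Two moments suffice for Gaussian-type accuracy in mean estimation [Lugosi and Mendelson (2019)]; see Peng, Prasadan and Neykov (2026) for star-shaped constraints. These results do not settle our problem, because classification is often possible long before the mean difference can be estimated. For detection in white Gaussian noise, a recent preprint [arXiv:2612.47594, Theorem 2] compares the testing affinity of an arbitrary set of shifts with the smallest second moment of a mixture likelihood. It is the closest general result that we know. In our problem the likelihood is unknown, and a single new observation has to be classified.

Several ingredients are classical. The lower bound uses the second moment method [Ingster and Suslina (2003)]. The classifier uses a matrix version of the quadratic device of Catoni (2012), followed by averaging of sequential predictions [Yang and Barron (1999), Cesa-Bianchi, Conconi and Gentile (2004)]. The main new step is an inequality for reciprocals of quadratic forms, Lemma A.2, which needs only two moments and is preserved by tensor products.

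Section 2 states the minimax bounds, and Section 3 treats arbitrary dependence. The classifier is constructed in Section 4. Section 5 gives examples, and Section 6 concludes. The proofs are collected in the Appendix.

**2. Impact of dimensionality and structure.** There are two classes $\mathcal C_1$ and $\mathcal C_2$. From $\mathcal C_i$ we observe $Y_{i1},\dots,Y_{in}\in\mathbb R^p$, each distributed as
$$\mu_i+g+e. \tag{2.1}$$
We also observe $X_1,\dots,X_m$, all from the same unknown class, and must name that class. All observations are independent. Ordinary classification is the case $m=1$. Fix $b>0$ and a partition $\mathcal B$ of $\{1,\dots,p\}$ into blocks. We write $x_B$ for the subvector of $x$ on the block $B$, and $|\cdot|$ for the Euclidean norm.

CONDITION 1.

(a) The vector $g$ is $N(0,\Sigma)$, where $\lambda_{\max}(\Sigma)\le b$ and $\Sigma$ is the same in both classes.

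(b) The vector $e$ is independent of $g$ and has mean zero. Its subvectors $e_B$, $B\in\mathcal B$, are independent, and $\lambda_{\max}(\operatorname{cov}e_B)\le b$. The law of $e$ may differ between the classes.

The statistician knows $b$ and $\mathcal B$, but not $\mu_1$, $\mu_2$, $\Sigma$ or the laws of $e$. Taking $e=0$ gives the Gaussian model of Fan and Fan (2008) with standardized features. Blocks of size one allow independent features with finite variances. A single block allows any two distributions with covariance at most $bI$.

Prior knowledge is an arbitrary nonempty set $T\subset\mathbb R^p$ that contains $\alpha=\mu_1-\mu_2$. The *error* of a possibly randomized classifier is the larger of its two misclassification probabilities, averaged over the training sample. Let $W_{n,m}(T)$ be the minimax error over all pairs of distributions that satisfy Condition 1 and have $\alpha\in T$.

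For even $k\ge2$, define
$$R(\alpha,\beta)=\prod_{B\in\mathcal B}\Big(1+\frac{\alpha_B^\top\beta_B}{330\,b}\Big),\qquad K_k(T)=\inf_\pi\,\{E\,R(\alpha,\beta)^k\}^{1/k}. \tag{2.2}$$
Here $\pi$ ranges over the finitely supported priors on $T$, and $\alpha,\beta$ are independent draws from $\pi$. The index $K_k(T)$ is at least one and is nondecreasing in $k$. It is small when $T$ contains many signals that rarely resemble one another.

THEOREM 1. *Let $k$ be even, with $m\le k\le n/4$. Then, for every $T$ and every partition $\mathcal B$,*
$$W_{n,m}(T)\le K_k(T)^{-m/2}.$$

The converse involves the size and the strength of the blocks.

THEOREM 2. *Let $d$ be a positive integer such that each block $B$ either has at most $d$ elements or satisfies $\sup_{\alpha\in T}|\alpha_B|^2\le db$. Put $L=15000\,d$. Then, for $m\le n$,*
$$W_{n,m}(T)\ge\max\Big\{\frac14K_{4Ln}(T)^{-2Lm},\ \frac12-\frac12\sqrt{Lm\log K_{4Ln}(T)}\Big\}.$$
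*If every block satisfies the second alternative, the same bound holds for the minimax error $W^0_{n,m}(T)$ of the model in which the classes are $N(\mu_i,bI)$.*

For blocks of size one we may take $d=1$, whatever $T$ is. The two theorems then show that the optimal error exponent is $m\log K_n(T)$, up to constant factors in the exponent and in $n$, and an additive $\log4$. In particular, for $m=1$ the error tends to zero if the index in Theorem 1 diverges, and it tends to $1/2$ if the index in Theorem 2 tends to one. The constants have not been optimized.

Eliminating the index gives a direct comparison of the noise models.

COROLLARY 1. *Let $m\le n$.*

(i) *Suppose that $|\alpha_B|^2\le db$ for all $\alpha\in T$ and $B\in\mathcal B$, where $d$ is a positive integer, and put $L=15000\,d$. Then*
$$W_{16Ln,\,m}(T)\le\{4W^0_{n,m}(T)\}^{1/(4L)},\qquad W_{16Ln,\,4Lm}(T)\le4W^0_{n,m}(T).$$

(ii) *In the Gaussian submodel $e=0$ with unknown $\Sigma$, both inequalities hold with $L=15000$ for every bounded $T$.*

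Part (i) limits the signal in each block, while the total signal $|\alpha|^2$ may be arbitrarily large. This is the regime of many individually weak features, in which noise accumulation matters most. In it, any guarantee for white Gaussian noise, obtained by any method, yields a guarantee under Condition 1.

**3. Features with arbitrary dependence.** In this section there is a single block, so that only the covariance of the noise is restricted. Put
$$\kappa_k(T)=\inf_\pi\,\{E(\alpha^\top\beta)^k\}^{1/k}.$$
Every moment $E(\alpha^\top\beta)^j=|E\alpha^{\otimes j}|^2$ is nonnegative. Hence $K_k\ge\kappa_k/(330b)$, and Theorem 1 gives
$$W_{n,m}(T)\le\{330\,b/\kappa_k(T)\}^{m/2},\qquad m\le k\le n/4,\quad k\text{ even}. \tag{3.1}$$
Thus, for any signal structure, noise whose covariance is well below $\kappa_k(T)$ cannot prevent classification.

Feature selection is designed for effects whose positions and signs are unknown. For a single vector $\alpha$, let
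$$\kappa_k(\alpha)=\Big\{E\Big(\sum_{j=1}^ps_j\alpha_j\alpha_{\sigma(j)}\Big)^k\Big\}^{1/k},$$
where $\sigma$ is a uniform permutation and the $s_j$ are independent random signs.

THEOREM 3. (i) *Let $k$ be even, with $m\le k\le n/4$. There is one classifier, depending only on $(k,m,p,b)$, whose error is at most*
$$\{467\,b/\kappa_k(\alpha)\}^{m/2}$$
*for every $\alpha$ and every pair of distributions with mean difference $\alpha$ and covariances at most $bI$.*

(ii) *Let $m\le n$. For every $\alpha$ and every classifier, there are two distributions whose mean difference is a signed permutation of $\alpha$ and for which the error is at least*
$$\tfrac12-5\{m\,\kappa_{24n}(\alpha)/b\}^{1/2}.$$
*They can be chosen to have independent features with variances at most $b$.*

For $m=1$, the critical noise level of $\alpha$ is therefore $\kappa_n(\alpha)$, up to constant factors in the level and in $n$. No sparsity is assumed. The classifier in (i) knows nothing about $\alpha$ and faces arbitrary dependence. The classifier in (ii) may know all the effect sizes and faces independent features.

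One might hope that (3.1) is sharp for every $T$. It is not, and the next result shows that no formula which is stable under small changes of the inner products can be.

THEOREM 4. *Take a single block and $b=m=1$. Let $r\to\infty$ through the integers, and let $p=\lceil e^r\rceil$. There are sets $T_1=\{\alpha^1,\dots,\alpha^p\}$ and $T_2=\{\beta^1,\dots,\beta^p\}$ in $\mathbb R^p$ such that*
$$\max_{i,j}|(\alpha^i)^\top\alpha^j-(\beta^i)^\top\beta^j|\to0$$
*and the following hold.*

(i) *$W_{n,1}(T_1)\to1/2$ whenever $n=o(r/\log r)$, although $W^0_{1,1}(T_1)\to0$.*

(ii) *$W_{33,1}(T_2)\to0$, although $K_k(T_2)\to1$ whenever $k=o(r/\log r)$.*

Consequently the dependence on $d$ cannot be removed from Corollary 1(i) or from Theorem 2.

**4. Sequentially annealed rules.** FAIR gives each feature the weight zero or one. The rule below learns a positive semidefinite weight matrix, updating it one observation at a time. We call a positive semidefinite matrix of trace one a *density matrix*.

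Let $\eta=1/110$ and $\omega=e^{2\pi\mathrm i/3}$. For three observations, put
$$Z(x,y,y')=(x+\omega y+\omega^2y')/\sqrt{330\,b}.$$
If $y$ and $y'$ come from one class, the unknown location cancels because $1+\omega+\omega^2=0$. Because $1+\omega^2+\omega^4=0$, the Gaussian part of $Z$ is *circular*: its law is unchanged by multiplication by a complex number of modulus one. This property will take the place of estimating $\Sigma$.

For a complex vector $x$ and numbers $c\ge1$, $t\ge0$, define
$$S_{c,t}(x)=\begin{pmatrix}1&x^*\\x&c\,xx^*+tI\end{pmatrix},\qquad \mathbf S_{c,t}(x)=\bigotimes_{B\in\mathcal B}S_{c,t}(x_B).$$
The matrix $\mathbf S_{c,t}(x)$ acts on $H=\bigotimes_B\mathbb C^{1+\#B}$. It is positive semidefinite, increasing in $t$, and positive definite for $t>0$. The matrix $\mathbf S_{1,0}(x)$ has rank one, so a single outlier can make one of its quadratic forms vanish. Enlarging $c$ and $t$ prevents this.

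Fix $m\le k\le n/4$ and a density matrix $Q$ on $H^{\otimes k}$. The matrix $Q$ encodes the prior knowledge.

*Step 1.* For $i=1,\dots,k$, put $Z_i=Z(Y_{1i},Y_{2,2i-1},Y_{2,2i})$ and $A_i=\mathbf S_{2,50\eta}(Z_i)$.

*Step 2.* Define density matrices $\rho_i$ on $H$ by requiring, for all matrices $M$,
$$\operatorname{tr}(\rho_iM)=\frac{\operatorname{tr}\{Q(A_1\otimes\dots\otimes A_{i-1}\otimes M\otimes I\otimes\dots\otimes I)\}}{\operatorname{tr}\{Q(A_1\otimes\dots\otimes A_{i-1}\otimes I\otimes I\otimes\dots\otimes I)\}}. \tag{4.1}$$
Let $\bar\rho=k^{-1}\sum_i\rho_i$ and $F(z)=\operatorname{tr}\{\bar\rho\,\mathbf S_{3,104\eta}(z)\}$.

*Step 3.* For each $X_l$, take unused observations $Y_1,Y_1'$ from $\mathcal C_1$ and $Y_2,Y_2'$ from $\mathcal C_2$. Put $Z_l^+=Z(X_l,Y_2,Y_2')$ and $Z_l^-=-Z(X_l,Y_1,Y_1')$. Choose $\mathcal C_1$ if and only if
$$\hat\delta=\sum_{l=1}^m\{\log F(Z_l^+)-\log F(Z_l^-)\}>0. \tag{4.2}$$

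At most $2k+2m\le n$ observations of each class are used.

When $\Sigma=0$, the classifier can be made an independence rule. Apply (4.1) to the $k\cdot\#\mathcal B$ tensor factors $S_{2,50\eta}(Z_{iB})$ one at a time. This gives density matrices $\rho_{iB}$, and we take $\bar\rho=\bigotimes_B(k^{-1}\sum_i\rho_{iB})$. The discriminant $\hat\delta$ is then a sum of one function per block.

THEOREM 5. *Suppose that Condition 1 holds. Put $a=\alpha/\sqrt{330\,b}$ and*
$$J_Q(\alpha)=\operatorname{tr}\{Q\,\mathbf S_{1,0}(a)^{\otimes k}\}.$$
*Then the error of (4.2) is at most $J_Q(\alpha)^{-m/(2k)}$. If $\Sigma=0$, the same bound holds for the independence rule.*

Theorem 1 follows by choosing $Q$ suitably. Since $J_Q$ is linear in $Q$, adaptation is inexpensive. If $Q_1,Q_2,\dots$ are the choices for $T_1,T_2,\dots$ and the weights $w_j>0$ sum to one, then $Q=\sum_jw_jQ_j$ gives an error of at most $\{w_j^{1/k}K_k(T_j)\}^{-m/2}$ on every $T_j$. One can thus entertain $2^k$ signal structures at the cost of a factor two in the index.

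**5. Examples.** Let $m=1$ and $n\ge8$. For independent uniform unit vectors $u,u'\in\mathbb R^q$ and even $k$, the $L^k$ norm $c_{k,q}$ of $u^\top u'$ is of order $\{k/(q+k)\}^{1/2}$ and is at most $(k/q)^{1/2}$. We also use the fact that averaging a prior over a group of orthogonal maps cannot increase $|E\alpha^{\otimes k}|$.

5.1. *Signals without structure.*Let $T=\{\alpha:|\alpha|^2\ge C_p\}$, with a single block. Then $\kappa_k(T)\ge C_pc_{k,p}$. A vector with equal entries and $|\alpha|^2=C_p$ has $\kappa_k(\alpha)\le C_p\min\{1,(k/p)^{1/2}\}$, by Khintchine's inequality. By (3.1) and Theorem 3(ii), the minimax error tends to $0$ or to $1/2$ according as
$$\frac{C_p}b\sqrt{\frac n{p+n}}$$
tends to infinity or to zero. For fixed $b$ and $n=o(p)$, this is the threshold that Fan and Fan (2008) found for the independence rule.

5.2. *Images with a rank-one difference.*

Let the observations be $q\times q$ matrices and let $T=\{r\,uv^\top:|u|=|v|=1\}$, again with a single block. Then $\kappa_k(T)\ge r^2c_{k,q}^2$. By (3.1), the minimax error tends to zero if
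$$\frac{r^2}b\cdot\frac n{q+n}\to\infty.$$
There is no logarithmic factor, and $n$ may be much smaller than $q$, although the noise has only two moments and arbitrary dependence.

If the displayed quantity tends to zero, the minimax error tends to $1/2$ even in white Gaussian noise. Indeed, under the uniform prior, $E\exp(4n\alpha^\top\beta/b)$ is bounded both by $\exp(4nr^2/b)$ and by $1+\sum_{j\ge2}\{4enr^2/(qb)\}^j$. The claim follows from (A.1) and (A.2) below.

5.3. *Structured sets of features.*

Let $\mathcal S$ be any family of subsets of the features, such as pathways, paths in a graph or submatrices. Take $T=\{\tau\mathbf 1_S:S\in\mathcal S\}$ and blocks of size one. Then
$$K_k(T)^k=\inf_\pi E\exp\Big\{k\log\Big(1+\frac{\tau^2}{330\,b}\Big)\,\#(S\cap S')\Big\},$$
where $S$ and $S'$ are independent draws from a prior on $\mathcal S$. By Theorems 1 and 2, the minimax error is governed by the intersection sizes within $\mathcal S$. A weak feature contributes in proportion to $\tau^2/b$, as it does in Gaussian noise. A strong feature contributes only the logarithm of this ratio.

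**6. Conclusion.** For Gaussian noise with bounded spectrum plus independent finite-variance noise, we have determined the unavoidable amount of noise accumulation for every set of mean differences, up to constant factors in the sample size and the error exponent. When the features are individually weak, the answer is the same as for white Gaussian noise. Under arbitrary dependence the upper bound remains valid, and it gives the critical noise level for effects of unknown order and signs.

The results are statistical rather than algorithmic. The constants are large, the bound $b$ and the partition must be known, and the matrix $Q$ generally has exponential size. For blocks that are both large and strong, Theorem 4 shows that a different index is needed, and we have not found one.

## APPENDIX

The proof of Theorem 5, given last, does not use the other theorems.

PROOF OF THEOREM 1. Put $\phi(\alpha)=\bigotimes_B(1,a_B)$, where $a=\alpha/\sqrt{330b}$. Then $\mathbf S_{1,0}(a)=\phi(\alpha)\phi(\alpha)^\top$ and $\phi(\alpha)^\top\phi(\beta)=R(\alpha,\beta)$. Hence
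$$E\,R(\alpha,\beta)^k=|E\,\phi(\alpha)^{\otimes k}|^2.$$
Let $v$ be the point of smallest norm in the closed convex hull of $\{\phi(\alpha)^{\otimes k}:\alpha\in T\}$. Then $|v|^2=K_k(T)^k$, and $|v|\ge1$ because the first coordinate of $v$ is one. The projection inequality gives $v^\top\phi(\alpha)^{\otimes k}\ge|v|^2$ for all $\alpha\in T$. Thus $Q=vv^\top/|v|^2$ satisfies $J_Q(\alpha)\ge K_k(T)^k$ on $T$, and Theorem 5 applies. $\square$

PROOF OF THEOREM 2. By scaling, assume that $b=1$. We divide the proof into three parts.

(a) *Reduction to a second moment.* Let $P_\alpha\ll P_0$ be laws with mean $\alpha$, and let $\pi$ be a prior. Give $\mathcal C_1$ the law $P_\alpha$ and $\mathcal C_2$ the law $P_0$. The training sample of $\mathcal C_2$ then carries no information. Write
$$\chi(\alpha,\beta)=\int\frac{dP_\alpha}{dP_0}\frac{dP_\beta}{dP_0}\,dP_0,\qquad D_N=\operatorname{KL}\big(E_\pi P_\alpha^{\otimes N}\,\|\,P_0^{\otimes N}\big).$$
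By Jensen's inequality, $D_N\le\log E\chi(\alpha,\beta)^N$.

The increment $D_i-D_{i-1}$ is the expected divergence from $P_0$ of the conditional law of the $i$th observation given its predecessors. These increments are nonnegative, and they are nondecreasing by exchangeability and convexity. Let $\Delta$ be the divergence of the joint law of the data when the $X_l$ come from $\mathcal C_1$ from their joint law when the $X_l$ come from $\mathcal C_2$. For $m\le n$,
$$\Delta=D_{n+m}-D_n\le\frac m{2n}D_{4n}\le\frac m{2n}\log E\chi(\alpha,\beta)^{4n}. \tag{A.1}$$
By the Bretagnolle–Huber and Pinsker inequalities [Tsybakov (2009), Chapter 2], the error of every classifier, averaged over $\pi$, is at least
$$\max\{\tfrac14e^{-\Delta},\ \tfrac12-\tfrac12\sqrt{\Delta/2}\}. \tag{A.2}$$

(b) *The noise.* Let $\mathcal G$ be a family of blocks on which $\sup_T|\alpha_B|^2\le d$. On these blocks use $N(\alpha_B,I)$. Each contributes the factor $e^{u_B}$ to $\chi$, where $u_B=\alpha_B^\top\beta_B$.

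Let the remaining features, forming a set $\mathcal J$, be independent with the following laws. Let $\nu$ have the density $(2/\pi)(1+x^2)^{-2}$, which has variance one, and put $P_0=\frac14(\delta_1+\delta_{-1})+\frac12\nu$. For a scalar mean $\theta$ with $|\theta|\le1/2$, put $P_\theta=P_0+\frac\theta2(\delta_1-\delta_{-1})$. For $|\theta|>1/2$, let $P_\theta$ be uniform on $[\theta-\frac12,\theta+\frac12]$. Each $P_\theta$ has mean $\theta$ and variance at most one.

The factor that such a feature contributes to $\chi$ equals $1+2\theta\theta'$ if $|\theta|$ and $|\theta'|$ are both at most $1/2$. It equals $1$ if exactly one of them is. In the remaining case it is at most $64\pi\theta^2\theta'^2$, because $1+x^2\le8\theta^2$ on the support of $P_\theta$. With $\underline\theta=\theta1\{|\theta|\le1/2\}$ and $\bar\theta=\theta-\underline\theta$, the factor is therefore at most
$$(1+2\underline\theta\,\underline\theta')(1+225\,\theta^2\theta'^2).$$

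(c) *Comparison of kernels.* For positive semidefinite kernels, write $f\prec f'$ if $f'-f$ is positive semidefinite. By Schur's product theorem this order is preserved under products, and it implies $Ef(\alpha,\beta)\le Ef'(\alpha,\beta)$. Put $u_j=\alpha_j\beta_j$ and let $N$ be even. Since $e^x\le1+x+x^2$ for $|x|\le1$, part (b) gives the pointwise bound
$$\chi^N\le\prod_{j\in\mathcal J}(1+2\underline\alpha_j\underline\beta_j)^N(1+225u_j^2)^N\prod_{B\in\mathcal G}\Big(1+\frac{u_B}d+\frac{u_B^2}{d^2}\Big)^{dN}.$$
Every factor on the right is a positive semidefinite kernel. The identity
$$\underline\alpha_j\underline\beta_j+(\alpha_j+\bar\alpha_j)(\beta_j+\bar\beta_j)=2u_j+2\bar\alpha_j\bar\beta_j$$
shows that $1+2\underline\alpha_j\underline\beta_j\prec1+4u_j+4\bar\alpha_j\bar\beta_j$. Making this replacement can only increase the expectation.

Next, either $\bar\alpha_j\bar\beta_j=0$, or $\bar\alpha_j\bar\beta_j=u_j$ and $|u_j|>1/4$. In both cases,
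$$(1+4u_j+4\bar\alpha_j\bar\beta_j)^2\le1+8u_j+96u_j^2.$$
As $N$ is even, all the powers involved are nonnegative, so this pointwise replacement also increases the expectation. Finally, a comparison of coefficients shows that each of the three quadratics that remain is $\prec(1+15u)^2$, where $u$ is the corresponding $u_j$ or $u_B$. Hence
$$E\chi^N\le E\prod_{j\in\mathcal J}(1+15u_j)^{3N}\prod_{B\in\mathcal G}(1+15u_B)^{2dN}. \tag{A.3}$$

Now let $\mathcal G$ contain all blocks that satisfy the second alternative. Every other block has at most $d$ elements, and $1+15u_j\prec1+15u_B$ for $j\in B$. Moreover, $1\prec1+15u_B\prec(1+u_B/330)^{4950}$. Thus $E\chi^N\le E\,R^{LN}$.

Taking $N=4n$ in (A.1) and minimizing over $\pi$, we obtain $\inf_\pi\Delta\le2Lm\log K_{4Ln}(T)$. The bound follows from (A.2). If $\mathcal G=\mathcal B$, the noise is white Gaussian, which proves the last assertion. $\square$

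PROOF OF COROLLARY 1. In case (i), Theorem 2 gives $K_{4Ln}^{-2Lm}\le4W^0_{n,m}$. Apply Theorem 1 with $k=4Ln$, first with $m$ and then with $4Lm$ new observations.

For (ii), replace each coordinate $x_j$ by $M$ copies of $x_j/\sqrt M$. This is an isometry $U$ of $\mathbb R^p$ into $\mathbb R^{pM}$, and it preserves Condition 1(a). For large $M$, the set $UT$ satisfies the hypothesis of (i) with $d=1$ and blocks of size one. Applying $U^\top$ to white Gaussian data shows that $W^0_{n,m}(UT)\le W^0_{n,m}(T)$. Part (i) for $UT$ now gives the claim. $\square$

PROOF OF THEOREM 3. (i) Classify the indices $(j_1,\dots,j_k)\in\{1,\dots,p\}^k$ by the unordered multiplicities of their values. Let $\mathcal V\subset(\mathbb R^p)^{\otimes k}\subset H^{\otimes k}$ be spanned by the indicator tensors of those classes whose multiplicities are all even. Its dimension is at most the number of partitions of $k/2$, and hence at most $2^{k/2}$.

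The average of $a^{\otimes k}$ over all signed permutations lies in $\mathcal V$, and the elements of $\mathcal V$ are invariant under this group. The average is therefore the orthogonal projection of $a^{\otimes k}$ onto $\mathcal V$. Its squared norm is $\kappa_k(a)^k$. Let $Q$ be the projection onto $\mathcal V$, divided by $\dim\mathcal V$. Then
$$J_Q(\alpha)^{1/k}\ge\kappa_k(\alpha)/(330\sqrt2\,b),$$
and Theorem 5 applies.

(ii) Assume that $b=1$, and put $\ell=12n$ and $\kappa=\kappa_{2\ell}(\alpha)$. We may suppose that $15e\kappa\le1/2$, since otherwise the bound is negative. Use the uniform prior on the signed permutations of $\alpha$, and the noise in the proof of Theorem 2 with $\mathcal G$ empty. For a multi-index $\gamma$, let $M_\gamma$ be the prior moment of order $\gamma$. By (A.3),
$$E\chi^{4n}\le\sum_{\gamma\in\{0,\dots,\ell\}^p}w_\gamma,\qquad w_\gamma=M_\gamma^2\prod_j\binom\ell{\gamma_j}15^{\gamma_j}.$$
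Let $\Sigma_q$ be the sum of the $w_\gamma$ of total degree $q$. The multinomial theorem and $\binom\ell i\le\ell^i/i!$ give
$$\Sigma_q\le(15\ell\kappa)^q/q!,\qquad q\le2\ell.$$

The moment $M_\gamma$ vanishes unless every $\gamma_j$ is even. A uniformly permuted vector is negatively associated: increasing functions of disjoint sets of its coordinates have nonpositive covariance [Joag-Dev and Proschan (1983)]. Applied to the absolute values of the entries, this gives $w_{\gamma+\gamma'}\le w_\gamma w_{\gamma'}$ when $\gamma$ and $\gamma'$ have disjoint supports.

Scan the coordinates of $\gamma$ in order, closing a piece as soon as its degree exceeds $\ell$. Each closed piece has degree in $(\ell,2\ell]$, and the remainder has degree at most $\ell$. Consequently
$$\sum_\gamma w_\gamma\le\frac{e^{15\ell\kappa}}{1-y},\qquad y=\sum_{\ell<q\le2\ell}\Sigma_q\le\sum_{q>\ell}(15e\kappa)^q\le15e\kappa.$$
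Thus $\log E\chi^{4n}\le(15\ell+30e)\kappa$. By (A.1), $\Delta\le131m\kappa$, and (A.2) completes the proof.

The comparison of a product with a sum used here is akin to the moment formula of Latała (1997) for independent summands. $\square$

PROOF OF THEOREM 4. (i) Let $\alpha^j$ be $r$ times the $j$th coordinate vector. In the submodel with blocks of size one, the uniform prior gives $K_k^k\le1+(1+r^2)^k/p$. This tends to one for $k=o(r/\log r)$, so Theorem 2 proves the first claim.

In white Gaussian noise, the maximal noise coordinate is $O_P(\sqrt r)$. Hence the largest coordinate of $Y_{11}-Y_{21}$ is the useful one with probability tending to one. The nearest centroid rule on that coordinate has vanishing error.

(ii) Put $q=r^8$. Let $\beta^j=r\,v_j$, where the $v_j$ are independent and uniform on $\{\pm q^{-1/2}\}^q$, padded with zeros. By Hoeffding's inequality, with probability tending to one,
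$$\max_{i\ne j}|(\beta^i)^\top\beta^j|\le r^2\sqrt{6\log p/q}\to0.$$
For an index set $I$ of size $q$, the coordinates of $\sum_{j\in I}v_j$ are independent and sub-Gaussian with parameter one. Hence $E\exp(|\sum_{j\in I}v_j|^2/4)\le2^{q/2}$. A union bound over the at most $p^q$ sets shows that, with probability tending to one,
$$\Big|\sum_{j\in I}\beta^j\Big|\le r\sqrt{8q\log p}\le3r^{3/2}\sqrt q\qquad\text{for all such }I. \tag{A.4}$$
Fix a realization with both properties. The inner products agree with those of $T_1$ up to $o(1)$, and the uniform prior gives $K_k(T_2)\le1+o(1)+r^2p^{-1/k}$. This tends to one for $k=o(r/\log r)$.

Let $x$ be $Y_{11}-Y_{21}$ with all but its first $q$ coordinates set to zero, and put $T'=\{\beta\in T_2:x^\top\beta\ge r^2/2\}$. By Chebyshev's and Markov's inequalities, with probability tending to one uniformly over the model, $T'$ contains the true difference and $|x|\le r^{1/4}\sqrt q$. On this event $T'$ has fewer than $q$ elements. Otherwise (A.4) would give $qr^2/2\le3r^{7/4}q$, which is false for large $r$.

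Two draws from any prior on $T'$ then coincide with probability at least $1/q$. Hence $\kappa_8(T')\ge r^2q^{-1/8}=r$. Apply (3.1) to $T'$ with $k=8$, using the other 32 observations of each class. The resulting error is at most $(330/r)^{1/2}+o(1)$. $\square$

The proof of Theorem 5 rests on three lemmas. Write $\preceq$ for the positive semidefinite order of matrices. For a fixed matrix $A\succeq0$ and a random matrix $A'\succeq0$, write $A\lhd A'$ if
$$E\frac1{\operatorname{tr}(CA')}\le\frac1{\operatorname{tr}(CA)}\qquad\text{for all }C\succeq0,$$
with the convention $1/0=\infty$.

LEMMA A.1. *If $A_1\lhd A_1'$ and $A_2\lhd A_2'$, with $A_1'$ and $A_2'$ independent, then $A_1\otimes A_2\lhd A_1'\otimes A_2'$.*

PROOF. For fixed $M_1\succeq0$ and $C\succeq0$, the map $M_2\mapsto\operatorname{tr}\{C(M_1\otimes M_2)\}$ is a positive linear functional. It therefore has the form $\operatorname{tr}(C'M_2)$ with $C'\succeq0$. Condition on $A_1'$ and replace $A_2'$ by $A_2$. Then replace $A_1'$ by $A_1$ in the same way. $\square$

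LEMMA A.2. *Let $\varepsilon$ be a complex random vector with $E\varepsilon=0$ and $E\varepsilon\varepsilon^*\preceq\eta I$. For every $a$, every $t\ge0$ and $c\in\{1,2\}$,*
$$S_{c,t}(a)\lhd S_{c+1,\,t+48\eta}(a+\varepsilon).$$

PROOF. Write a nonzero $C\succeq0$ as $(v\ \ M)^*(v\ \ M)$, where $v$ is a column. Put $r=\operatorname{tr}(M^*M)$, $w=Ma$ and $\sigma=48\eta$. The two traces to be compared are
$$N=|v+w|^2+(c-1)|w|^2+tr,$$
$$D=|v+w+M\varepsilon|^2+c|w+M\varepsilon|^2+(t+\sigma)r.$$
Let $D_0=N+|w|^2+\sigma r$ be the value of $D$ at $\varepsilon=0$. For every value of $\varepsilon$,
$$D\ge D_*:=|v|^2/2+(t+\sigma)r>0.$$
We also have $ED\ge D_0$, $E|M\varepsilon|^2\le\eta r$ and $|\sqrt D-\sqrt{D_0}|^2\le3|M\varepsilon|^2$. The identity
$$\frac{D_0}D=1-\frac{D-D_0}{D_0}+(\sqrt D-\sqrt{D_0})^2\Big(\frac1{\sqrt D}+\frac1{\sqrt{D_0}}\Big)^2$$
therefore yields
$$E\frac{D_0}D\le1+\frac{12\eta r}{D_*}=1+\frac{\sigma r}{4D_*}.$$
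Since $N\le4D_*+4|w|^2$ and $\sigma r\le D_*$,
$$N\Big(1+\frac{\sigma r}{4D_*}\Big)\le N+\sigma r+|w|^2=D_0.$$
Hence $E(N/D)\le1$. $\square$

The second part of the next lemma is a form of the reverse hypercontractivity of Borell (1982). We give a direct proof.

LEMMA A.3. *Let $\zeta$ be a circular Gaussian vector in $\mathbb C^p$ with $E\zeta\zeta^*\preceq\eta I$. For every $a$, $c\ge1$ and $t\ge0$,*
$$E\,\mathbf S_{c,t}(a+\zeta)\preceq\mathbf S_{c,t+c\eta}(a),\qquad \mathbf S_{c,t}(a)\lhd\mathbf S_{c,t+c\eta}(a+\zeta).$$

PROOF. We have $S_{c,t}(x)=M(x)M(x)^*$, where
$$M(x)=\begin{pmatrix}1&0&0\\x&\sqrt{c-1}\,x&\sqrt t\,I\end{pmatrix}.$$
Thus, for $C\succeq0$, we can write $\operatorname{tr}\{C\mathbf S_{c,t}(x)\}=|h(x)|^2$, where $h$ is a vector of holomorphic polynomials.

Let $\zeta'$ be an independent circular Gaussian vector with covariance $\eta I-E\zeta\zeta^*$. Circularity gives $Eh(y+\zeta')=h(y)$ for all $y$. By Jensen's inequality,
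$$E|h(y+\zeta)|^2\le E|h(y+\zeta+\zeta')|^2=\operatorname{tr}\{C\mathbf S_{c,t+c\eta}(y)\}. \tag{A.5}$$
The equality holds because the blocks of $\zeta+\zeta'$ are independent with covariance $\eta I$. This proves the first assertion.

For the second, write $\zeta=\sum_jz_jv_j$, where the $v_j$ are fixed and the $z_j$ are independent standard complex normal variables. Let $\partial_j$ be the holomorphic derivative in the direction $v_j$, and put $\mathcal L=\sum_j\partial_j\bar\partial_j$. For $\delta>0$, define
$$u(y,s)=\delta+E|h(y+\sqrt s\,\zeta)|^2,\qquad\Psi(s)=E\{1/u(a+\sqrt s\,\zeta,s)\}.$$
The function $u$ is a polynomial bounded below by $\delta$, so we may differentiate under the expectations. We have
$$\partial_su=\mathcal Lu=\sum_jE|\partial_jh(y+\sqrt s\,\zeta)|^2.$$
The Cauchy–Schwarz inequality gives $\sum_j|\partial_ju|^2\le u\,\mathcal Lu$. Therefore
$$\Psi'(s)=E\Big\{\mathcal L\frac1u-\frac{\partial_su}{u^2}\Big\}=-2E\,\frac{u\,\mathcal Lu-\sum_j|\partial_ju|^2}{u^3}\le0.$$
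Hence $\Psi(1)\le1/(\delta+|h(a)|^2)$. Bound $u(y,1)$ from above by (A.5), and let $\delta\downarrow0$. $\square$

PROOF OF THEOREM 5. Each of the vectors $Z_i$ and $Z_l^\pm$ has the form $Z=\theta+\zeta+\varepsilon$. Here $\zeta$ is circular Gaussian, and $\varepsilon$ is independent of $\zeta$, with independent centered blocks. Both $\zeta$ and $\varepsilon$ have covariance at most $3b/(330b)=\eta$ times the identity. For $Z_i$ the mean is $\theta=a$. The means of $(Z_l^+,Z_l^-)$ are $(a,0)$ if $X_l$ comes from $\mathcal C_1$, and $(0,a)$ if it comes from $\mathcal C_2$.

On each block, $ES_{c,t}(y_B+\varepsilon_B)\preceq S_{c,t+c\eta}(y_B)$. Together with independence and Lemma A.3, this gives
$$E\,\mathbf S_{c,t}(Z)\preceq\mathbf S_{c,t+2c\eta}(\theta). \tag{A.6}$$
Applying Lemmas A.1 and A.2 conditionally on $\zeta$, and then Lemma A.3, we also obtain
$$\mathbf S_{c,t}(\theta)\lhd\mathbf S_{c+1,t+50\eta}(Z),\qquad c\in\{1,2\}. \tag{A.7}$$

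(a) *The training sample.* Put
$$V=\operatorname{tr}\{Q(A_1\otimes\dots\otimes A_k)\}=\prod_{i=1}^k\operatorname{tr}(\rho_iA_i),$$
where the second equality follows by telescoping (4.1). By (A.7) with $(c,t)=(1,0)$ and Lemma A.1,
$$E(1/V)\le1/J_Q(\alpha). \tag{A.8}$$

Let $\bar A=\mathbf S_{2,54\eta}(a)$ and $G_i=\operatorname{tr}(\rho_i\bar A)$. The matrix $\rho_i$ depends only on $Z_1,\dots,Z_{i-1}$. By (A.6), the conditional mean of $\operatorname{tr}(\rho_iA_i)$ given these vectors is at most $G_i$. Hence $E(V/\prod_iG_i)\le1$. Put $G=\operatorname{tr}(\bar\rho\bar A)$. The inequality between the arithmetic and geometric means gives $G^k\ge\prod_iG_i$, so that
$$E(V/G^k)\le1. \tag{A.9}$$

For the independence rule, $\zeta=0$ and all the vectors $Z_{iB}$ are independent. The same argument then applies to one tensor factor at a time, with $G_{iB}=\operatorname{tr}\{\rho_{iB}S_{2,54\eta}(a_B)\}$. Since
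$$G^k=\prod_B\Big(\frac1k\sum_iG_{iB}\Big)^k\ge\prod_{i,B}G_{iB},$$
inequality (A.9) holds in this case too.

By (A.8), (A.9) and the Cauchy–Schwarz inequality,
$$E\,G^{-k/2}=E\{(V/G^k)^{1/2}V^{-1/2}\}\le J_Q(\alpha)^{-1/2}. \tag{A.10}$$

(b) *The new observations.* Condition on $Z_1,\dots,Z_k$, and suppose that the $X_l$ come from $\mathcal C_1$. The other case is symmetric. By (A.7) with $(c,t)=(2,54\eta)$,
$$E\{1/F(Z_l^+)\}\le1/G.$$
Since $\mathbf S_{3,110\eta}(0)=I$, inequality (A.6) gives $EF(Z_l^-)\le1$. By the Cauchy–Schwarz inequality,
$$E\{F(Z_l^-)/F(Z_l^+)\}^{1/2}\le G^{-1/2}.$$
The pairs $(Z_l^+,Z_l^-)$ are independent. Markov's inequality therefore bounds the conditional probability of $\hat\delta\le0$ by $G^{-m/2}$. Finally, $m\le k$, so Jensen's inequality and (A.10) give
$$E\,G^{-m/2}\le(E\,G^{-k/2})^{m/k}\le J_Q(\alpha)^{-m/(2k)}.\qquad\square$$
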